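# Difference-in-differences with the entire path of a bad control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long a panel can be when parallel trends holds conditional on the whole untreated path of a covariate that the treatment affects. Caetano, Callaway, Payne and Sant'Anna (2026) identify group-time effects when that path is Markov given an observed confounder, but they reduce the path to two periods before estimating. We keep the whole path and leave the outcome regression unrestricted. We assume bounded outcome changes, a bad control with $k$ values over $T$ periods, a confounder with fixed finite support, and strong overlap conditions on states and transitions. Although there are $k^T$ paths, we construct an estimator that is $\sqrt n$-consistent whenever $Tk^2$ is below a constant multiple of $n/\log n$. This order cannot be improved: if $\kappa=Tk^2\log n/n$ diverges, no estimator converges uniformly at any polynomial rate. For $1\le\kappa\le\min\{T,\log n\}$, the minimax error is $n^{-\Theta(1/\sqrt\kappa)}$.

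## 1 Introduction

In this paper, we study the limits of estimation in staggered difference-in-differences designs where (i) a time-varying covariate responds to the treatment, (ii) trends are parallel given the full history that this covariate would have had without treatment, and (iii) recovering that history requires a confounder $W$ that does not appear in the parallel trends assumption. For example, a worker's earnings growth may depend on every occupation that she has held. Job displacement changes her later occupations, and her occupational mobility depends on her initial earnings bracket.

Caetano, Callaway, Payne and Sant'Anna (2026), henceforth CCPS, show in their Theorem 3 that group-time average treatment effects are identified in this setting. They observe that the estimand is hard to use because it conditions on the whole history of the "bad control." They therefore add an assumption under which only two dates of the history matter. That assumption has content: it excludes returns to time spent in an occupation between the two dates. Doing without it looks hopeless, because even a binary bad control has more histories than there are workers once $T>\log_2 n$.

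We determine how far one can go without it. We assume that outcome changes are bounded, that the bad control takes $k$ values, and that $W$ has fixed finite support. We also impose overlap: states have comparable frequencies, and transition probabilities are at least of order $1/k$ and comparable across values of $W$. Both $T$ and $k$ may grow with $n$. The answer depends on

$$\kappa:=\frac{Tk^2\log n}{n}.$$

First, when $\kappa$ is below a constant, we give a weighting estimator with error of order $n^{-1/2}$. It does not estimate the outcome regression, and it works even if no two workers share a history. For a binary bad control, it allows $T$ to be of order $n/\log n$.

Second, we prove a matching lower bound. For every $\delta>0$, the minimax error exceeds $n^{-\delta}$ once $\kappa$ is above a constant depending on $\delta$. This holds for every split of $Tk^2$ between periods and states.

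Third, for $1\le\kappa\le\min\{T,\log n\}$, the minimax error lies between $n^{-C/\sqrt\kappa}$ and $n^{-c/\sqrt\kappa}$. With a binary bad control and $T=n/4$, for instance, it is $\exp\{-\Theta(\sqrt{\log n})\}$.

The threshold comes from feature (iii). If $W$ enters both identifying assumptions, or neither, the length of the panel does not affect the rate. When it enters only the assumption about the bad control, the weight on a history is a ratio of two mixtures of Markov chains. We show how much of the bias from estimating this ratio can be removed.

Section 2 states the model, and Section 3 discusses existing approaches. Section 4 develops the estimator, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the appendix.

### Related Literature

Our identifying assumptions are those of CCPS, who build on Callaway and Sant'Anna (2021). Deng and Kang (2026) study doubly robust estimation in staggered designs with time-varying covariates that are exogenous to the treatment. Ban, Chen and Kédagni (2026) study time-varying mediators in a model where covariate unconfoundedness can fail. We know of no earlier minimax analysis of the full-path estimand.

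The closest statistical work is Zeng, Balakrishnan, Han and Kennedy (2024), on average treatment effects with $D$ unstructured covariate categories. They show that the usual estimators have mean squared error at most of order $D^2/n^2+1/n$, and that consistency requires $D=o(n\log n)$. Our histories form $D=k^T$ categories, and the Markov structure of their probabilities lets us go far past that range.

Robins and Ritov (1997) show the importance of knowing the weights when the outcome regression is unrestricted. Other results restrict that regression through smoothness (Robins, Li, Tchetgen and van der Vaart, 2008), a parametric model (Celentano and Wainwright, 2023), or the accuracy of a first-stage estimate (Jin and Syrgkanis, 2025).

Several of our tools have antecedents. Stefanski (1989) shows that the poles of the logistic function prevent its unbiased estimation under normal noise. Removing bias up to a frequency cutoff is familiar from deconvolution (Fan, 1991) and from Gaussian shift models (Zhou and Li, 2019; see also Koltchinskii and Zhilova, 2021). What we need in addition is a variance bound of order $1/n$ that is uniform over outcome regressions and over the distance between the chains.

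The main lower bound hides a periodic function of an unknown linear index, as in Bruna, Regev, Song and Tang (2021). Its proof uses a collision calculation in the spirit of the leftover hash lemma (Impagliazzo, Levin and Luby, 1989). The short-panel bound is a standard moment-matching argument (Wu and Yang, 2016; Zeng et al., 2024).

## 2 Setup

### Notation

There are $T\ge2$ periods. A unit is first treated in period $G\in\{2,\dots,T\}\cup\{\infty\}$ and stays treated afterwards. Its outcome is $Y_s$ and its bad control is $X_s\in[k]:=\{1,\dots,k\}$, where $k\ge2$. Their untreated potential values are $Y_s(0)$ and $X_s(0)$, and bold letters denote whole paths. The confounder $W$ takes values in $[q]$, where $q\ge2$ is fixed. We omit the additional exogenous covariates $Z$ of CCPS.

Fix $2\le g\le t\le T$ and write $V:=Y_t-Y_{g-1}$. The target is

$$\mathrm{ATT}:=\mathbb E[Y_t-Y_t(0)\mid G=g].$$

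**Assumption 1 (Identification).**

(a) We observe $n$ independent copies of $(G,W,\mathbf X,\mathbf Y)$, and $(X_s,Y_s)=(X_s(0),Y_s(0))$ for $s<G$.

(b) For $s\ge2$, $\mathbb E[\Delta Y_s(0)\mid\mathbf X(0),G]=\mathbb E[\Delta Y_s(0)\mid\mathbf X(0)]$.

(c) For $s\ge2$, $X_s(0)$ is independent of $(G,X_1(0),\dots,X_{s-2}(0))$ given $(X_{s-1}(0),W)$.

(d) $\mathrm P(G=\infty\mid\mathbf X(0),W)$ is bounded away from zero.

These are Assumptions MP-1 to MP-6 of CCPS. Part (b) is parallel trends given the untreated path. Part (c) makes that path a Markov chain given $W$, with transitions that are common to all groups but may vary over time. Define

$$
\begin{aligned}
K_{sw}(x,y)&:=\mathrm P(X_s(0)=y\mid X_{s-1}(0)=x,W=w),\\
L_w(\mathbf x)&:=\textstyle\prod_{s=2}^TK_{sw}(x_{s-1},x_s),\\
\pi_{g'}(x,w)&:=\mathrm P(X_1=x,W=w\mid G=g'),\\
m_0(\mathbf x)&:=\mathbb E[V\mid\mathbf X=\mathbf x,G=\infty].
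\end{aligned}
$$

**Assumption 2 (Boundedness and Overlap).** For a fixed $0<\eta\le1/(8q)$, and for all $s,x,y,w,w'$:

(a) $|V|\le1$, $\mathrm P(G=g)\ge\eta$ and $\mathrm P(G=\infty)\ge\eta$.

(b) $\eta/k\le\mathrm P(X_s=x,W=w\mid G=\infty)\le1/(\eta k)$ and $\pi_g(x,w)\le1/(\eta k)$.

(c) $K_{sw}(x,y)\ge\eta/k$ and $K_{sw}(x,y)\ge\eta K_{sw'}(x,y)$.

Assumption 2 restricts one period at a time. It allows most workers to stay in their occupation, and it allows the path distributions for different values of $W$ to be nearly singular. It places no restriction on the shape of $m_0$.

By Assumption 1(b), $\mathrm{ATT}=\mathbb E[V\mid G=g]-\tau$, where $\tau:=\mathbb E[m_0(\mathbf X(0))\mid G=g]$. By Assumption 1(c),

$$\tau=\mathbb E[V\omega(\mathbf X)\mid G=\infty],\qquad \omega(\mathbf x):=\frac{\sum_w\pi_g(x_1,w)L_w(\mathbf x)}{\sum_w\pi_\infty(x_1,w)L_w(\mathbf x)}.\tag{1}$$

This is Theorem 3 of CCPS in weighting form. Let $\mathcal P$ be the set of distributions that satisfy Assumptions 1 and 2. The minimax error is

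$$\mathcal R:=\inf_{\widehat{\mathrm{ATT}}}\ \sup_{P\in\mathcal P}\ \mathbb E_P\big|\widehat{\mathrm{ATT}}-\mathrm{ATT}\big|.$$

The letters $c$ and $C$ denote positive constants that depend only on $(q,\eta)$ and may change between appearances. All results are for $n$ larger than such a constant, and they are uniform in $(T,k,g,t)$.

## 3 Existing Approaches to the Full Path

### 3.1 Approach 1: Estimate the Outcome Regression

One could apply the estimators of CCPS with the whole path as the covariate. Their imputation estimator needs a linear $m_0$. Their debiased estimator needs, among other conditions, that the product of the $L^2$ errors for $m_0$ and for the weight be $o_p(n^{-1/2})$.

If paths are roughly uniform and $k^T/n\to\infty$, the sample contains a vanishing share of them. An unrestricted $m_0$ then has no uniformly consistent estimator, so the product condition would require estimating the weight faster than the parametric rate.

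### 3.2 Approach 2: Change the Identifying Assumptions

Assumption MP-7 of CCPS makes $m_0$ a function of $(X_{g-1},X_t)$ alone. There are also two ways to simplify the weight:

- If Assumption 1(c) holds without $W$, which is their MP-8, then $\omega$ is the ratio of the two groups' distributions of $X_1$.
- If Assumption 1(b) holds conditional on $W$ as well, then one can use the weight $\pi_g(X_1,W)/\pi_\infty(X_1,W)$.

In both cases the transition probabilities cancel. For $k^2\le n$, Step 1 in the proof of Theorem 1 then gives the rate $n^{-1/2}$ for every $T$. From here on we make none of these changes.

## 4 A New Approach to Estimation

The weight in (1) depends on about $qTk^2$ transition probabilities. It is nonlinear in them, so plugging in frequencies creates a bias that accumulates over periods. Our approach has two steps. We first write the weight as an integral of products of powers of transition probabilities. We then estimate each power with exponentially small bias.

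For $a\in[q]$, a nonempty set $B\subseteq[q]\setminus\{a\}$ and $v\in\mathbb R^B$, let $B^+:=B\cup\{a\}$ and

$$z_w:=\frac1{2|B|}+\mathrm iv_w\quad(w\in B),\qquad z_a:=-\sum_{w\in B}z_w.$$

**Lemma 1.** *For positive $p_1,\dots,p_q$, real $r_1,\dots,r_q$ and every $a\in[q]$,*

$$\frac{\sum_wr_wp_w}{\sum_wp_w}=r_a-\sum_B\frac1{(2\pi)^{|B|}}\int_{\mathbb R^B}\Big(\sum_{w\in B^+}r_wz_w\Big)\prod_{w\in B^+}\Gamma(-z_w)\,p_w^{z_w}\,dv.$$

Lemma 1 is a Mellin–Barnes formula, and it gives one representation of the weight for each $a$. For each unit, we take $a$ to be that unit's own value of $W$. This keeps second moments bounded however far apart the chains are.

Next, for $S\sim\mathrm{Binomial}(N,p)$, we estimate $p^z$ by

$$h_z(S):=\prod_{j=S+1}^N\Big(1-\frac zj\Big).$$

This extends the falling-factorial estimator of integer powers to complex powers.

**Algorithm 1: Full-Path Weighting Estimator.** The input is the data and a cutoff $\Lambda$. Set $n':=\lfloor\eta n/6\rfloor$ and $N:=\lfloor\eta n'/(2k)\rfloor$.

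1. Take $n'$ units from group $g$ and three disjoint folds of $n'$ never-treated units.

2. From group $g$, compute the mean $\bar V_g$ and the frequencies $\hat\pi_g$. From fold 1, compute the frequencies $\hat\pi_\infty$. Let $\hat r_w(x):=\hat\pi_g(x,w)/\hat\pi_\infty(x,w)$.

3. For each $(s,x,w)$, take the first $N$ units in fold 2 with $X_{s-1}=x$ and $W=w$. Let $S_{sw}(x,y)$ count those with $X_s=y$.

4. Define
$$
\begin{aligned}
A_{aB}(v,x)&:=-\frac1{(2\pi)^{|B|}}\Big(\sum_{w\in B^+}\hat r_w(x)z_w\Big)\prod_{w\in B^+}\Gamma(-z_w)\hat\pi_\infty(x,w)^{z_w},\\
\hat\Pi_{aB}(v,\mathbf x)&:=\prod_{w\in B^+}\prod_{s=2}^Th_{z_w}\big(S_{sw}(x_{s-1},x_s)\big),\\
\hat\omega(a,\mathbf x)&:=\hat r_a(x_1)+\sum_B\int_{2+\|v\|_1\le\Lambda}A_{aB}(v,x_1)\hat\Pi_{aB}(v,\mathbf x)\,dv.
\end{aligned}
$$

5. Let $\hat\tau$ be the mean of $V_i\hat\omega(W_i,\mathbf X_i)$ over fold 3. Report $\bar V_g-\hat\tau$, truncated to $[-2,2]$.

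Report zero instead if a step lacks enough units, if some $k\hat\pi_\infty(x,w)\notin[\eta/2,2/\eta]$, or if some $k\hat\pi_g(x,w)>2/\eta$.

The weight $\hat\omega$ is real, by the symmetry $v\mapsto-v$. Computing it requires integrals of dimension at most $q-1$ and no sum over paths.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $Tk^2\le n$. Let $\Lambda=\min\{\log n,\ c_1\log n/\sqrt\kappa,\ c_1n/k^2\}$, for a small enough constant $c_1$. Then Algorithm 1 satisfies*

$$\mathbb E\big|\widehat{\mathrm{ATT}}-\mathrm{ATT}\big|\le C\big(n^{-1/2}+n^{-c/\sqrt\kappa}+n^{-cT/\kappa}\big).$$

The proof is in Appendix A. The idea is that frequency $v$ has weight at most $Ce^{-\|v\|_1}$ in the representation, while estimating it inflates the standard error by about $\exp(C\|v\|_1^2Tk^2/n)$. A bias of order $n^{-1/2}$ calls for frequencies up to order $\log n$. The decay offsets the inflation over that whole range when $\kappa$ is small.

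## 5 Lower Bounds

This section shows that every estimator faces the same tradeoff.

### 5.1 A Family of Examples

Choose integers $H\le T/2$ and $k_0\le k/2$, and for now let the bad control take $2k_0$ values. Groups $g$ and $\infty$ each have probability $1/2$. The confounder is a fair sign in the never-treated group and equals $-1$ in group $g$.

The untreated path consists of $H$ two-period blocks that are independent given $W$, followed by independent uniform states. In block $h$, the first state is uniform. The second state consists of an independent uniform label in $[k_0]$ and a sign $U_h$. We call the first state and the label together the *cell* $I_h$. It is uniform on $M:=2k_0^2$ values. The sign satisfies

$$\mathbb E[U_h\mid I_h=j,W=\pm1]=\theta^\pm_{hj}\in[-\tfrac12,\tfrac12].$$

Let $p_+$ and $p_-$ be the two resulting distributions of the path.

Untreated outcomes are zero before period $g$ and equal one random sign from period $g$ on. For never-treated units, this sign has conditional mean $\mathbf 1\{W=1\}f(\mathbf X)$, where $|f|\le1$. Therefore $m_0=fp_+/(p_++p_-)$. For treated units, it has conditional mean $m_0(\mathbf X(0))$. Treatment sets the outcome to zero and the bad control to a fixed state. Assumption 1 holds by construction, and

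$$-\mathrm{ATT}=\tau=\sum_{\mathbf x}f(\mathbf x)\frac{p_+(\mathbf x)p_-(\mathbf x)}{p_+(\mathbf x)+p_-(\mathbf x)}.\tag{2}$$

To obtain exactly $k$ states and $q$ values of $W$, we split the existing values as evenly as possible, using independent uniform draws. This changes neither $\tau$ nor the information in the data. Transition probabilities then lie in $[1/(4k),3/k]$ and differ across $W$ by a factor of at most three, so Assumption 2 holds.

### 5.2 Main Results

**Theorem 2.** *Let $\kappa_*:=\min\{\kappa,T,\log n\}$. In the model given by Assumptions 1 and 2,*

$$\mathcal R\ge c\max\big\{n^{-1/2},\ n^{-C/\sqrt{\kappa_*}}\big\}.$$

The proof, in Appendix B, draws the parameters $\theta^+=-\theta^-$ at a scale just below their standard errors. It takes $f$ to be a rapidly oscillating function of $\sum_hU_h\theta^+_{hI_h}$. The data do not reveal the phase of the oscillation for any unit, so the outcomes look like fair coins. The oscillation nevertheless moves (2), because the Fourier transform of the weight decays only exponentially.

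Theorem 2 is weak when $T$ is bounded. The next result covers that case.

**Proposition 1.** *In the same model, for every $\delta\in(0,1/2]$ there is a constant $A_\delta$ such that $\mathcal R\ge n^{-\delta}$ whenever $k^2\ge A_\delta n/\log n$ and $n$ is large enough given $\delta$.*

Together, these results locate the threshold.

**Corollary 1.** *In the model given by Assumptions 1 and 2:*

*(i) If $\kappa\le c$, then $cn^{-1/2}\le\mathcal R\le Cn^{-1/2}$.*

*(ii) If $1\le\kappa\le\min\{T,\log n\}$, then $n^{-C/\sqrt\kappa}\le\mathcal R\le n^{-c/\sqrt\kappa}$.*

*(iii) For every $\delta>0$ there is a constant $\kappa_\delta$ such that $\mathcal R\ge n^{-\delta}$ whenever $\kappa\ge\kappa_\delta$ and $n$ is large enough given $\delta$.*

*Along any sequence $(T_n,k_n)$, we have $\mathcal R=O(n^{-\delta})$ for some $\delta>0$ if and only if $T_nk_n^2=O(n/\log n)$.*

### 5.3 Additional Remarks

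**Remark 1 (The Markov Restriction).** Identification survives if Assumption 1(c) is weakened to independence of $X_s(0)$ and $G$ given $W$ and the whole past. Estimation becomes much harder. In the proof of Proposition 1, one can then put the sign in period $T$ and let the cell include all earlier states. Polynomial rates become impossible once $k^T\log n/n\to\infty$. The Markov restriction is thus what allows $Tk^2$ to replace $k^T$.

**Remark 2 (Sparse Transitions).** Theorem 2 does not rely on rarely observed transitions. With $k=2$ and $T$ of order $n/\sqrt{\log n}$, every transition is observed on the order of $n$ times, and the number of transition probabilities is $o(n)$. The minimax error is still $\exp\{-\Theta((\log n)^{3/4})\}$.

**Remark 3 (Scope).** We determine the order of the threshold and of the exponent, but not their constants. For $\kappa>\min\{T,\log n\}$, we do not claim matching bounds on the exponent. The results do not cover continuous confounders, and we do not derive a limiting distribution for Algorithm 1.

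## 6 Conclusion

This paper has studied difference-in-differences conditional on the entire untreated path of a discrete bad control. Under the identifying assumptions of CCPS, with a discrete confounder, bounded outcome changes and strong overlap, $\sqrt n$-consistent estimation needs no dimension reduction until $Tk^2$ reaches order $n/\log n$. Beyond that order, any uniform polynomial rate requires a further assumption.

## References

Ban, K., Z. Chen and D. Kédagni (2026). Difference-in-differences models in the presence of time-varying mediators and lagged outcomes. arXiv:2608.18375.

Billingsley, P. (1961). Statistical methods in Markov chains. *Annals of Mathematical Statistics* 32.

Bruna, J., O. Regev, M. J. Song and Y. Tang (2021). Continuous LWE. *Proceedings of STOC*.

Caetano, C., B. Callaway, S. Payne and H. Sant'Anna (2026). Difference-in-differences with "bad controls". arXiv:2608.03881.

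Callaway, B. and P. H. C. Sant'Anna (2021). Difference-in-differences with multiple time periods. *Journal of Econometrics* 225.

Celentano, M. and M. J. Wainwright (2023). Challenges of the inconsistency regime: Novel debiasing methods for missing data models. Preprint.

Deng, Y. and L. Kang (2026). Doubly robust estimation of treatment effects in staggered difference-in-differences with time-varying covariates. arXiv:2603.04080.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19.

Impagliazzo, R., L. Levin and M. Luby (1989). Pseudo-random generation from one-way functions. *Proceedings of STOC*.

Jin, J. and V. Syrgkanis (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Koltchinskii, V. and M. Zhilova (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 57.

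Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

Zeng, Z., S. Balakrishnan, Y. Han and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhou, F. and P. Li (2019). A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. Preprint.

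## Appendix A: Estimation Proofs

**Proof of Lemma 1.** Let $y_w=p_w/p_a$. The left side equals $r_a+\sum_{b\ne a}(r_b-r_a)y_b/(1+\sum_{w\ne a}y_w)$. For $y>0$ and $z=\alpha+\mathrm iv$ with $0<\alpha<1$, Mellin inversion gives

$$e^{-y}-1=\frac1{2\pi}\int\Gamma(-z)y^z\,dv,\qquad ye^{-y}=-\frac1{2\pi}\int z\Gamma(-z)y^z\,dv.$$

It follows that

$$
\begin{aligned}
\frac{y_b}{1+\sum_{w\ne a}y_w}
&=\int_0^\infty e^{-x}y_b\prod_{w\ne a}e^{-xy_w}\,dx\\
&=\sum_{B\ni b}\int_0^\infty\frac{e^{-x}}x\,\big(xy_be^{-xy_b}\big)\prod_{w\in B\setminus\{b\}}(e^{-xy_w}-1)\,dx\\
&=-\sum_{B\ni b}\frac1{(2\pi)^{|B|}}\int z_b\,\Gamma(-z_a)\prod_{w\in B}\Gamma(-z_w)y_w^{z_w}\,dv,
\end{aligned}
$$

where the second equality expands the product, and the third inserts the inversion formulas and integrates over $x$. Fubini's theorem applies because $\mathrm{Re}(-z_a)=1/2$ and the gamma function decays exponentially on vertical lines. Multiplying by $r_b-r_a$ and summing over $b$ gives the result. ∎

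**Lemma A.1.** *There are absolute constants $c_0\le1/4$ and $C$ with the following property. Let $S\sim\mathrm{Binomial}(N,p)$, $m=Np$ and $\delta=S/m-1$. If $|\mathrm{Re}\,z|\le1/2$ and $1+|z|\le u\le c_0m$, then*

$$h_z(S)=p^z(1+\beta)(1+z\delta+R).$$

*Here $\beta$ is nonrandom with $|\beta|\le Ce^{-m/2}$, and $R$ is a function of $S$ with $\mathbb ER=0$ and $\mathbb E|R|^2\le C(u^2/m)^2e^{Cu^2/m}$.*

**Proof.** Write $z=\alpha+\mathrm iv$. We have $|1-z/j|^2\le(1-\alpha/j)^2(1+4v^2/j^2)$ and $\prod_{j\ge1}(1+4v^2/j^2)\le e^{2\pi|v|}$. Therefore

$$|h_z(j)|\le Ce^{\pi u}\big((j+1)/N\big)^\alpha,\qquad0\le j\le N.\tag{A.1}$$

Let $\phi(p)=\mathbb Eh_z(S)$. Differentiating the binomial probabilities gives

$$p\phi'(p)=\mathbb E\big[S\{h_z(S)-h_z(S-1)\}\big]=z\phi(p)-zh_z(0)(1-p)^N,$$

where the second equality holds because $j\{h_z(j)-h_z(j-1)\}=zh_z(j)$ for $j\ge1$. Since $\phi(1)=1$,

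$$\beta:=p^{-z}\phi(p)-1=zh_z(0)\int_p^1x^{-z-1}(1-x)^N\,dx.$$

By (A.1), $|\beta|\le Cue^{\pi u}e^{-m}$. For small $c_0$, this is at most $Ce^{-m/2}\le1/2$.

Next, let $R_0=p^{-z}h_z(S)-1-z\delta$. If $|\delta|\le1/2$, then $S\ge m/2\ge2|z|$. Expanding each $\log(1-z/j)$ gives $p^{-z}h_z(S)=(1+\delta)^z\exp\{O(u^2/m)\}$. Taylor's theorem then yields

$$|R_0|\le Cu^2\delta^2+C(u^2/m)e^{Cu^2/m},$$

and $\mathbb E\delta^4\le C/m^2$.

The event $|\delta|>1/2$ has probability at most $2e^{-m/12}$. On it, (A.1) gives $|R_0|\le Ce^{\pi u}\sqrt m(1+|\delta|)$. By Cauchy–Schwarz, this event contributes at most $Cme^{2\pi u-m/24}\le C/m^2$ to $\mathbb E|R_0|^2$.

Thus $R_0$ satisfies the stated second-moment bound, and $\mathbb ER_0=\beta$. Take $R=(R_0-\beta-\beta z\delta)/(1+\beta)$. ∎

For the rest of this appendix, $Tk^2\le n$. If a row in Step 3 of the algorithm has fewer than $N$ units, we complete it for the analysis with independent draws from $K_{sw}(x,\cdot)$, as in Billingsley (1961). Given the confounders and everything up to period $s-1$, the period-$s$ rows are then independent $\mathrm{Multinomial}(N,K_{sw}(x,\cdot))$ vectors. This law does not depend on the conditioning variables, so the rows are independent across all $(s,x,w)$.

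Every expected count is at least $\lambda:=\eta N/k\ge cn/k^2$. Hence

$$T/\lambda\le C\kappa/\log n\le C.$$

Choose $c_1$ small enough that $\Lambda\le c_0\lambda$. Fix $(a,B,v)$ with $u:=2+\|v\|_1\le\Lambda$, and write $\Pi(\mathbf x)=\prod_{w\in B^+}L_w(\mathbf x)^{z_w}$. Lemma A.1 gives

$$\hat\Pi_{aB}=\Pi\,\zeta\,\Xi,\qquad\Xi(\mathbf x)=\prod_{s\ge2,\,w\in B^+}\{1+e_{sw}(x_{s-1},x_s)\},\qquad e_{sw}=z_w\delta_{sw}+R_{sw}.$$

Here $\zeta$ is the nonrandom product of the factors $1+\beta$. The arrays $e_{sw}$ are independent and centered, and each entry satisfies $1+\mathbb E|e_{sw}|^2\le e^{Cu^2/\lambda}$. Using $T\le C\lambda$, we obtain for every path

$$|\zeta-1|\le Ce^{-\lambda/4}\le Ce^{-\Lambda},\qquad\mathbb E|\Xi|^2\le e^{Cu^2T/\lambda}.\tag{A.2}$$

Let $\alpha_a=1/2$ and $\alpha_w=1/(2|B|)$ for $w\in B$. Define

$$\bar K_s=\prod_{w\in B^+}K_{sw}^{\alpha_w},\qquad\mu_s(x_1,\dots,x_s)=\frac1k\prod_{s'=2}^s\bar K_{s'}(x_{s'-1},x_{s'}),\qquad\mu=\mu_T.$$

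By the arithmetic–geometric mean inequality, each row of $\bar K_s$ sums to at most one. So $\mu$ has mass at most one, and its marginal on the first $s$ periods is at most $\mu_s$. The same inequality applied to whole paths, together with $1/k\le\pi_\infty(x_1,w)/\eta$ and Assumption 2, gives

$$\mu_s(x_s=x)\le C/k,\qquad\eta K_{sw}\le\bar K_s\le K_{sw}/\eta.\tag{A.3}$$

Functions that are centered under $K_{sw}$ need not be centered under $\bar K_s$. The next lemma shows that the mass lost by $\bar K_s$ compensates for this drift, so that no factor of $T$ appears.

**Lemma A.2.** *Fix $w\in B^+$. Let $\gamma_s(x,y)$ be complex numbers with $\sum_yK_{sw}(x,y)\gamma_s(x,y)=0$ for all $s$ and $x$. Then*

$$\int\Big|\sum_s\gamma_s(x_{s-1},x_s)\Big|^2d\mu\le\frac Ck\sum_{s,x,y}K_{sw}(x,y)|\gamma_s(x,y)|^2.$$

**Proof.** Fix $(s,x)$ and drop them from the notation. Let $\rho=\sum_y\bar K$ and $l_{w'}=\log(K_{w'}/\bar K)$. Then $\sum_{w'}\alpha_{w'}l_{w'}=0$ and $|l_{w'}|\le\log(1/\eta)$. Therefore

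$$1-\rho=\sum_y\bar K\sum_{w'\in B^+}\alpha_{w'}(e^{l_{w'}}-1-l_{w'})\ge c\sum_y\frac{(K_w-\bar K)^2}{K_w}.$$

Since $\sum_y\bar K\gamma=\sum_y(\bar K-K_w)\gamma$, Cauchy–Schwarz gives $|\sum_y\bar K\gamma|^2\le C(1-\rho)\sum_yK_w|\gamma|^2$. For any complex number $b$, it follows that

$$\sum_y\bar K|b+\gamma|^2\le\rho|b|^2+2|b|\Big|\sum_y\bar K\gamma\Big|+\sum_y\bar K|\gamma|^2\le|b|^2+C\sum_yK_w|\gamma|^2.$$

Take $b=\sum_{s'<s}\gamma_{s'}(x_{s'-1},x_{s'})$, integrate against $\mu_{s-1}$, and use (A.3). Induction on $s$ gives the result. ∎

**Lemma A.3.** *For every nonrandom complex function $f$ of the path,*

$$\mathbb E\Big|\int f(\Xi-1)\,d\mu\Big|^2\le\frac{Cu^2}ne^{Cu^2T/\lambda}\int|f|^2d\mu.$$

**Proof.** We first show that, for every nonrandom $F$ and every $w\in B^+$,

$$\sum_s\mathbb E\Big|\int Fe_{sw}\,d\mu\Big|^2\le\frac{Cu^2}ne^{Cu^2T/\lambda}\|F\|^2,\qquad\|F\|^2:=\int|F|^2d\mu.\tag{A.4}$$

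Let $F_s(x,y)=\int F\,\mathbf 1\{x_{s-1}=x,x_s=y\}\,d\mu$. We treat the two parts of $e_{sw}$ separately.

*The linear part.* Let $\gamma_s(x,y)=F_s(x,y)/K_{sw}(x,y)-\sum_{y'}F_s(x,y')$, which is centered under $K_{sw}$. The multinomial variance formula gives

$$\sum_s\mathbb E\Big|\int Fz_w\delta_{sw}\,d\mu\Big|^2=\frac{|z_w|^2}N\Sigma,\qquad\Sigma:=\sum_{s,x,y}K_{sw}|\gamma_s|^2.$$

Notice that

$$\Sigma=\sum_{s,x,y}F_s\bar\gamma_s=\int F\sum_s\bar\gamma_s\,d\mu\le\|F\|(C\Sigma/k)^{1/2},$$

where the first equality uses the centering and the inequality holds by Lemma A.2. Thus $\Sigma\le C\|F\|^2/k$, and the linear part is at most $Cu^2\|F\|^2/n$.

*The remainder.* For one multinomial row $(S_y)$ with probabilities $(K_y)$, and any functions $\varphi_y$, we claim that

$$\mathrm{Var}\Big(\sum_y\varphi_y(S_y)\Big)\le\frac2\eta\sum_y\mathrm{Var}\,\varphi_y(S_y).\tag{A.5}$$

Let $\Omega$ be the correlation matrix of the category indicators of one draw. Since $1-K_y\ge\eta/2$, we have $\Omega\preceq\mathrm{diag}\{1/(1-K_y)\}\preceq(2/\eta)I$. By the Schur product theorem, the same bound holds for every positive entrywise power of $\Omega$.

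Now expand each $\varphi_y(S_y)$ in products of the standardized indicators of category $y$ over subsets of the $N$ draws. Terms from different subsets are orthogonal. For a subset of size $j\ge1$, the Gram matrix across $y$ is the $j$th entrywise power of $\Omega$. This proves (A.5).

By Cauchy–Schwarz and (A.3),

$$|F_s(x,y)|^2\le\frac{CK_{sw}(x,y)}k\int|F|^2\,\mathbf 1\{x_{s-1}=x,x_s=y\}\,d\mu.$$

Independence of the rows, (A.5) and Lemma A.1 now give

$$\sum_s\mathbb E\Big|\int FR_{sw}\,d\mu\Big|^2\le Cu^4e^{Cu^2/\lambda}\sum_{s,x,y}\frac{|F_s|^2}{(NK_{sw})^2}\le\frac{Cu^2}{Nk}\cdot\frac{u^2T}\lambda\,e^{Cu^2/\lambda}\|F\|^2.$$

This completes the proof of (A.4).

*The product.* Let $\Xi'$ be an independent copy of $\Xi$. Let $\Xi'_{-sw}$ be the same product without its $(s,w)$ factor. Then

$$
\begin{aligned}
\mathbb E\Big|\int f(\Xi-1)\,d\mu\Big|^2
&\le\sum_{s,w}\mathbb E\Big|\int f\,\Xi'_{-sw}\,e_{sw}\,d\mu\Big|^2\\
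&\le\sum_{s,w}\mathbb E\Big|\int f\,\Xi'\,e_{sw}\,d\mu\Big|^2
\le\frac{Cu^2}ne^{Cu^2T/\lambda}\,\mathbb E\|f\Xi'\|^2,
\end{aligned}
$$

where the first inequality is the Efron–Stein inequality, the second holds by Jensen's inequality because the omitted factor has mean one, and the third applies (A.4) given $\Xi'$. The result follows from (A.2). ∎

**Proof of Theorem 1.** We show that the error is at most $Ce^{-\Lambda/2}$. This implies the theorem because $n/k^2=T\log n/\kappa$. The claim is trivial if $\Lambda\le2$, so assume $\Lambda>2$.

Since $n/k\ge\sqrt n$ and there are at most $qn$ rows, Chernoff bounds show that the algorithm defaults to zero with probability $O(1/n)$. Also, $|\mathrm{ATT}|\le2$ and $\bar V_g$ has error $O(n^{-1/2})$. It remains to bound $\hat\tau-\tau$, computed with completed rows, when the initial frequencies lie in their required ranges.

*Step 1: Initial distributions.* Let $\tilde\omega$ be the weight in (1) with $(\hat\pi_g,\hat\pi_\infty)$ in place of $(\pi_g,\pi_\infty)$. Let $\tilde\tau=\mathbb E[V\tilde\omega(\mathbf X)\mid G=\infty]$, with the frequencies held fixed.

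The weight is a function of the $2q$ numbers $k\hat\pi_{g'}(x_1,w)$. On the required ranges, its first two derivatives are bounded uniformly in $(L_w)$. Since $\mathrm P(X_1=x\mid G=\infty)\le C/k$, Taylor's theorem gives

$$\tilde\tau-\tau=\sum_{g',x,w}b_{g'xw}(\hat\pi_{g'}-\pi_{g'})(x,w)+O\Big(k\sum_{g',x,w}(\hat\pi_{g'}-\pi_{g'})^2(x,w)\Big),$$

where $g'\in\{g,\infty\}$ and the coefficients $b_{g'xw}$ are bounded and nonrandom. The first term consists of centered sample means of bounded variables. The second has expectation $O(k/n)$. This step therefore contributes $O(n^{-1/2})$.

*Step 2: One frequency.* Condition on the initial frequencies. By Lemma 1 with $p_w=\hat\pi_\infty(x_1,w)L_w(\mathbf x)$,

$$\tilde\tau=\mathbb E[V\hat r_W(X_1)\mid G=\infty]+\sum_{a,B}\int\mathbb E\big[V\mathbf 1\{W=a\}A_{aB}\Pi\mid G=\infty\big]\,dv.\tag{A.6}$$

Fold 3 estimates the first term with error $O(n^{-1/2})$.

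For the other terms, Stirling's formula gives $|\Gamma(-z_w)|\le Ce^{-\pi|v_w|/2}$ for $w\in B$, and $|\Gamma(-z_a)|\le\Gamma(1/2)$. The real parts of the exponents sum to zero, so $\prod_w|\hat\pi_\infty^{z_w}|\le C$. Hence $|A_{aB}|\le Ce^{-u}$ for all $v$. Writing $P_a(\mathbf x)=\pi_\infty(x_1,a)L_a(\mathbf x)$, we also have

$$P_a|\Pi|\le C\mu,\qquad\sum_{\mathbf x}P_a|\Pi|^2=\sum_{\mathbf x}\pi_\infty(x_1,a)\prod_{w\in B}L_w^{1/|B|}\le1.\tag{A.7}$$

For $u\le\Lambda$, the error in estimating the integrand of (A.6) has three parts:

- Sampling in fold 3 has second moment at most $Cn^{-1}e^{-2u}e^{Cu^2T/\lambda}$, by (A.2) and (A.7).
- Randomness in fold 2 has the form $\int f(\Xi-1)\,d\mu$ with $|f|\le Ce^{-u}$, so Lemma A.3 applies.
- The bias from $\zeta$ is at most $Ce^{-u}e^{-\Lambda}$, by (A.2) and (A.7).

The expected absolute error at this frequency is therefore at most

$$Cue^{-u}\big\{n^{-1/2}\exp(C_1u^2\kappa/\log n)+e^{-\Lambda}\big\},$$

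where $C_1$ does not depend on $c_1$.

*Step 3: Integration.* By (A.7), the omitted frequencies contribute at most $Ce^{-\Lambda/2}$. Since $ue^{-u/2}$ is integrable in $v$, the total error is at most

$$Cn^{-1/2}\max_{0\le u\le\Lambda}\exp\big(-u/2+C_1u^2\kappa/\log n\big)+Ce^{-\Lambda/2}.$$

The exponent is convex in $u$, so its maximum is at an endpoint. If $C_1c_1^2\le1/2$, the maximum of the exponential is at most $\max\{1,n^{1/2}e^{-\Lambda/2}\}$. Since $\Lambda\le\log n$, the total is at most $Ce^{-\Lambda/2}$. ∎

## Appendix B: Lower Bound Proofs

We use the two-prior method (Tsybakov, 2009, Section 2.7.4) in the following form. Suppose that two priors on $\mathcal P$ induce data distributions within total variation distance $1/4$. Suppose also that they place $\mathrm{ATT}$, each with probability at least $7/8$, in two sets at distance $D$. Then $\mathcal R\ge D/8$. This follows by considering the test that selects the set nearer to the estimate.

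In the examples of Section 5.1, we let the researcher observe $\mathbf X(0)$ for every unit. This can only lower the risk. Throughout, $\ell:=\log n$.

**Proof of Theorem 2.** Letting the treated outcome be a sign with mean $0$ or $c/\sqrt n$ gives $\mathcal R\ge cn^{-1/2}$. After enlarging $C$, we may therefore assume that $\kappa_*$ exceeds a large absolute constant.

*Step 1: Parameters.* Let $d_*=\kappa_*n/(100\ell)$. Let $H$ be the largest even integer not exceeding $\min\{T,d_*\}/2$. Set

$$k_0=\big\lfloor\sqrt{d_*/(2H)}\big\rfloor,\qquad M=2k_0^2,\qquad\bar n=n/M.$$

Then $H\ge\min\{T,d_*\}/4$ and $M\le4\max\{d_*/T,1\}$. The definition of $\kappa_*$ gives $d_*/T\le\min\{k^2,n/\ell\}/100$. Consequently

$$2k_0\le k,\qquad H\ge\kappa_*/4,\qquad d_*/4\le HM\le d_*\le n,\qquad\bar n\ge25\ell.\tag{B.1}$$

We choose an integer $J$, set $b=(32\bar nJ)^{-1/2}$, and choose a frequency $\sigma$, as follows:

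- *Long panels* ($H\ge64\ell$): take $J=1$ and $(\sigma b)^2=32\ell/H$.
- *Short panels* ($H<64\ell$): take $J=3+\lceil4\ell/H\rceil$ and $\sigma b=\pi/2$. Here (B.1) gives $M\ge cn/\ell^2$.

In both cases,

$$Jb\le1/2,\qquad\sigma b\le\pi/2,\qquad\sigma^2\le C\ell\bar n/H\le C\ell^2/\kappa_*.\tag{B.2}$$

Let $\rho=n^{-4/H}$ and $\epsilon=\rho^2/\ell^4$.

Both priors draw independent fair signs $\xi_{hjr}$, for $h\le H$, $j\le M$ and $r\le J$. They set $\theta^\pm_{hj}=\pm\theta_{hj}$, where $\theta_{hj}=b\sum_r\xi_{hjr}$. The null prior takes $f=0$, so that $\tau=0$. The alternative prior takes

$$f(\mathbf X)=\epsilon\cos\Big(\sigma\sum_hU_h\theta_{hI_h}\Big).$$

*Step 2: Separation.* Let $Q$ be the uniform distribution on paths, so that $p_\pm=Q\prod_h(1\pm U_h\theta_{hI_h})$. Then

$$\frac{p_+p_-}{p_++p_-}=\frac Q2\prod_h\sqrt{1-\theta_{hI_h}^2}\ \operatorname{sech}\Big(\sum_h\operatorname{artanh}(U_h\theta_{hI_h})\Big).$$

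Under the prior and $Q$, the variables $U_h\theta_{hI_h}$ are independent copies of $\theta:=\theta_{11}$. Using $\operatorname{sech}x=\frac12\int e^{-\mathrm ivx}\operatorname{sech}(\pi v/2)\,dv$ in (2) gives

$$\mathbb E\tau=\frac\epsilon4\int\operatorname{sech}(\pi v/2)\,\psi(v)^H\,dv,\qquad\psi(v):=\mathbb E\Big[\sqrt{1-\theta^2}\,e^{\mathrm i(\sigma\theta-v\operatorname{artanh}\theta)}\Big].$$

The function $\psi$ is real because $\theta$ is symmetric. Since $H$ is even, the integrand is nonnegative.

If $|v-\sigma|\le1$, then $|\sigma\theta-v\operatorname{artanh}\theta|\le\sigma|\theta|^3+2|\theta|$. For such $v$,

$$\psi(v)\ge1-5\mathbb E\theta^2-\sigma^2\mathbb E\theta^6\ge1-15Jb^2\ge1-\frac1{2\bar n},$$

where the second inequality uses $\mathbb E\theta^2=Jb^2$, $\mathbb E\theta^6\le15J^3b^6$ and (B.2). Since $H\le\bar n$, we have $\psi(v)^H\ge1/2$ on this interval. Therefore

$$\mathbb E\tau\ge\frac\epsilon4e^{-\pi(\sigma+1)/2}\ge n^{-C/\sqrt{\kappa_*}},\tag{B.3}$$

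where the last inequality uses (B.1), (B.2) and $\ell/\sqrt{\kappa_*}\ge\sqrt\ell$.

In long panels, $\tau$ is nonrandom, because each $U_h\xi_{hI_h1}$ is a fair sign under $Q$.

In short panels, $\tau/\epsilon$ is an average over tuples of cells $(j_1,\dots,j_H)$ of a function of $(\theta_{1j_1},\dots,\theta_{Hj_H})$ bounded by one. Tuples that share no cell give independent terms, so $\mathrm{Var}(\tau/\epsilon)\le H/M\le C\ell^3/n$. For large $\kappa_*$, the first inequality in (B.3) gives $\mathbb E\tau/\epsilon\ge cn^{-1/4}$. Hence $\tau\ge\mathbb E\tau/2$ with probability tending to one.

*Step 3: Changing one unit at a time.* Let $\mathbb M_i$ be the data distribution, mixed over $\xi$, in which the first $i$ units follow the alternative and the others follow the null. We will show that

$$\mathrm{TV}(\mathbb M_i,\mathbb M_{i-1})\le3n^{-2}\quad\text{for every }i.\tag{B.4}$$

Summing over $i$ and using (B.3) then proves the theorem.

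Fix $i$. For every other unit, generate each sign $U_h$ in two stages. First draw a uniform index $r\le J$. Then draw $U_h$ with mean $WJb\,\xi_{hI_hr}$. This leaves the distribution of the data unchanged. We use three sets of information about these other units:

- $\mathcal F$ contains their data and their indices $r$.
- $\mathcal F_0$ is $\mathcal F$ without their outcomes.
- $\mathcal A$ contains only their groups, confounders, cells and indices.

The set $\mathcal A$ is independent of $\xi$. Revealing $\mathcal F$ cannot decrease total variation, so

$$\mathrm{TV}(\mathbb M_i,\mathbb M_{i-1})\le\mathbb E\Theta,\qquad\Theta:=\sum_{\mathbf x}\big|\mathbb E[p_+(\mathbf x)f(\mathbf x)/\epsilon\mid\mathcal F]\big|\le1.$$

Let $\xi$ and $\xi'$ be independent draws from the posterior given $\mathcal F$. Replacing the cosine by a complex exponential and applying Cauchy–Schwarz under $Q$ gives

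$$\Theta^2\le\mathbb E\Big[\prod_h\chi_h\Bigm|\mathcal F\Big],\qquad\chi_h:=\frac1M\sum_j\chi(\theta_{hj},\theta'_{hj}),$$

where

$$\chi(\theta,\theta'):=\frac12\sum_{U=\pm1}(1+U\theta)(1+U\theta')e^{\mathrm i\sigma U(\theta-\theta')}.$$

Since $|\chi|\le1+(Jb)^2$, the product $\prod_h|\chi_h|$ is at most $e$ in long panels and at most $(5/4)^H\le n^{15}$ in short panels.

Relative to fair coins, the likelihood of the other units' outcomes lies between $(1-\epsilon)^n$ and $(1+\epsilon)^n$. The posterior given $\mathcal F$ is therefore at most $e^{3n\epsilon}$ times the posterior given $\mathcal F_0$. Let $\mathrm P_0$ denote probability when $\xi$ and $\xi'$ are instead drawn from the latter posterior. Then

$$\mathbb E[\Theta^2\mid\mathcal A]\le3n^{-4}+n^{15}e^{6n\epsilon}\,\mathrm P_0\Big(\prod_h|\chi_h|>3n^{-4}\Bigm|\mathcal A\Big).\tag{B.5}$$

Call $\mathcal A$ *regular* if no cell in any block has more than $2\bar n$ visitors. By (B.1) and a Chernoff bound, regularity fails with probability at most $HMe^{-\bar n/3}\le n^{-7}$. To prove (B.4), it suffices to show that the last term of (B.5) is at most $n^{-4}$ for regular $\mathcal A$.

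*Step 4: Two posterior draws.* Given $\mathcal A$, each observed sign depends on only one coordinate of $\xi$. Hence the posterior given $\mathcal F_0$ is a product distribution. Moreover, under $\mathrm P_0(\cdot\mid\mathcal A)$, the triples consisting of $\xi_{hjr}$, $\xi'_{hjr}$ and their posterior mean $\bar\xi_{hjr}$ are independent across $(h,j,r)$.

Suppose that $m_{hjr}$ observed signs depend on coordinate $(h,j,r)$. Their mutual information with that coordinate is at most $m_{hjr}(Jb)^2$. Pinsker's inequality gives

$$\mathbb E[\bar\xi_{hjr}^2\mid\mathcal A]\le2m_{hjr}(Jb)^2=\frac{m_{hjr}J}{16\bar n}.\tag{B.6}$$

*Long panels.* Here $\chi=1+b^2$ if the two signs agree, and $\chi=(1-b^2)\cos(2\sigma b)$ if they differ. Since $(\sigma b)^2\le1/2$, we have $0\le\cos(2\sigma b)\le1-(\sigma b)^2$. Let $\phi$ be the fraction of the $HM$ coordinates at which $\xi$ and $\xi'$ differ. Then

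$$\prod_h|\chi_h|\le\exp\{Hb^2-H(\sigma b)^2\phi\}\le e\,n^{-32\phi}.$$

A coordinate differs with probability $(1-\mathbb E[\bar\xi^2\mid\mathcal A])/2$. By (B.6), $\phi$ has conditional mean at least $1/4$. By Hoeffding's inequality, $\phi\ge1/8$ except with probability $e^{-HM/32}$. Since $HM\ge cn/\ell$ and $n\epsilon\le n/\ell^4$, the last term of (B.5) is at most $n^{-4}$.

*Short panels.* Fix a cell and drop $(h,j)$ from the notation. Since $\sigma b=\pi/2$, we have $e^{\mathrm i\sigma U\theta}=(\mathrm iU)^J\prod_r\xi_r$. Using $b\le1/J$,

$$\big|\mathbb E[(1+U\theta)e^{\mathrm i\sigma U\theta}\mid\mathcal F_0]\big|\le\prod_r|\bar\xi_r|+b\sum_r\prod_{r'\ne r}|\bar\xi_{r'}|\le\frac2J\sum_r\prod_{r'\ne r}|\bar\xi_{r'}|.$$

The mean of $\chi$ given $\mathcal F_0$ is the square of the left side, averaged over $U$. Therefore

$$0\le\mathbb E_0[\chi\mid\mathcal A]\le\frac4J\sum_r\prod_{r'\ne r}\frac{m_{r'}J}{16\bar n}\le4\Big(\frac J{8(J-1)}\Big)^{J-1}\le4^{2-J}\le\frac\rho4,$$

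where the second inequality uses independence and (B.6), and the third uses $\sum_rm_r\le2\bar n$ and the arithmetic–geometric mean inequality.

Each $\chi_h$ averages $M$ independent bounded terms. Hoeffding's inequality for the real and imaginary parts shows that $|\chi_h|\le\rho$ for all $h$, except with probability $4He^{-cM\rho^2}$. In that event, $\prod_h|\chi_h|\le n^{-4}$.

Finally, $n\epsilon=o(M\rho^2)$ because $M\ge cn/\ell^2$, and $M\rho^2\ge\sqrt n$ because $H\ge\kappa_*/4$ is large. The last term of (B.5) is again at most $n^{-4}$. ∎

**Proof of Proposition 1.** Take $H=1$ and $k_0=\lfloor k/2\rfloor$. Then $M\ge k^2/5$ and $\bar n:=n/M\le5\ell/A_\delta$. Let $J$ be the smallest even integer with $J-1\ge\delta\ell/4$. For each cell $j$, draw independent fair signs $\xi_{j1},\dots,\xi_{jJ}$, and set

$$\theta^+_j=\theta_j:=\frac1{2J}\sum_r\xi_{jr},\qquad\theta^-_j=0,\qquad\varsigma_j:=\prod_r\xi_{jr}.$$

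The two priors take $f=\varsigma_{I_1}$ and $f=-\varsigma_{I_1}$.

Condition on all groups, confounders and cells. The likelihood of the data in cell $j$ has the form $P_1(\theta_j)\pm\varsigma_jP_2(\theta_j)$, for polynomials whose degrees are at most the number of visitors. The product $\varsigma_j$ is orthogonal to every polynomial in $\theta_j$ of degree below $J$. The two mixtures therefore agree unless some cell has at least $J$ visitors. For large $A_\delta$, that event has probability at most

$$n\Big(\frac{e\bar n}{J-1}\Big)^{J-1}\le\frac1n.$$

By (2),

$$\tau=\pm\frac1M\sum_j\frac{\varsigma_j}2\sum_{U=\pm1}\frac{1+U\theta_j}{2+U\theta_j}.$$

Its variance is at most $1/M\le C\ell/n$. Since $J$ is even, its means under the two priors are $\mp\mathbb E[\varsigma_1F(\theta_1)]$, where $F(x)=1/(2+x)$.

This expectation is a $J$th finite difference. It equals $(2J)^{-J}$ times an average of $F^{(J)}$ over $[-1/2,1/2]$, so it is at least

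$$(2J)^{-J}J!\,(2/5)^{J+1}\ge\tfrac25(5e)^{-J}\ge cn^{-3\delta/4}.$$

This dominates the standard deviation of $\tau$. The two-prior method gives $\mathcal R\ge cn^{-3\delta/4}\ge n^{-\delta}$ for large $n$. ∎

**Proof of Corollary 1.** Parts (i) and (ii) follow from Theorems 1 and 2. In (ii), we have $\kappa_*=\kappa$, $Tk^2\le n$ and $T/\kappa\ge1$. Multiplicative constants can be absorbed into the exponent because $\ell/\sqrt\kappa\ge\sqrt\ell$.

For (iii), we may assume $\delta\le1/2$. Choose $T_\delta$ with $C/\sqrt{T_\delta}\le\delta/2$, where $C$ is the constant in Theorem 2. Let $\kappa_\delta=T_\delta\max\{1,A_\delta\}$. If $T\ge T_\delta$, then $\kappa_*\ge T_\delta$ for large $n$, and Theorem 2 applies. If $T<T_\delta$, then $k^2\ge A_\delta n/\ell$, and Proposition 1 applies.

Finally, if $\kappa$ is bounded along a sequence, then $Tk^2\le n$ eventually and Theorem 1 gives a polynomial rate. If $\kappa$ is unbounded, then (iii) rules out every polynomial rate along a subsequence. ∎
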